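\documentclass[journal]{IEEEtran}

\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\N{\mathbb{N}}
\newcommand{\norm}[1]{\Vert #1 \Vert}

\begin{document}

\title{Continuation of Isotropic Particle Systems: from Newton to Euler by the Product Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Nikitin, Canudas-de-Wit and Frasca that, under an isotropy assumption, a valid continuation turns a Newtonian particle system into the compressible Euler equations. Both equations come from one scalar identity for the density. Differentiated in time it gives the conservation of mass, and differentiated in the particle index it gives the pressure gradient. No derivative of a determinant, Piola identity or integration is needed. The proof covers every dimension, every $C^1$ central force and every injective isotropic $C^2$ position field. As in the original derivation, the pressure is a series which is differentiated term by term. We also check that the ordinary gradient can be used whenever this series has a $C^1$ sum.
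\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{luids} can be described by Newton's law for each particle or by the Euler equations for the density and the velocity. Connecting the two descriptions through a scaling limit is a hard problem, see \cite{PS} for a recent discussion. The \textit{continuation method} of Nikitin, Canudas-de-Wit and Frasca \cite{NCF} asks for a different kind of connection, between equations rather than between trajectories. It replaces the finite differences in a system of ODEs by derivatives, in such a way that discretization restores the system. This approach is now used in the control of large populations of agents \cite{DIBERNARDO}.

The main result of \cite{NCF}, its Theorem~3, says that a continuation of Newton's law yields the Euler equations if the particles are compressed equally in all directions. The proof passes to Euclidean coordinates first and uses isotropy last. It needs a matrix transport equation, a tensor divergence identity (Proposition~1 there), a lattice sum (Proposition~2), the evolution of a determinant (Lemma~1) and a cancellation among second derivatives (Lemma~2). We know of no other published proof.

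Continuum mechanics suggests a shortcut. The continued system is the \textit{Cauchy--Born} wave equation of a lattice with pair forces \cite{OT,BRAUN}. It can be moved to Euclidean coordinates by Jacobi's formula for the derivative of a determinant and by the \textit{Piola identity} \cite{CIARLET,KS}, or in weak form by a change of variables in multiple integrals. However, Lemmas~1 and~2 of \cite{NCF} are instances of these general facts, so this route quotes the difficult part instead of removing it. In one dimension the difficulty is absent, and derivations in terms of particle labels can be found in \cite{LM,RIESZ}.

Our approach is to use isotropy first and to compute with derivatives in the index. Under isotropy the density is a power of the sum of squares of the index derivatives of the position. A sum of squares is differentiated by the product rule, and this single computation produces both Euler equations. The matrix transport equation, Proposition~1 and both lemmas are no longer needed, and no outside result takes their place.

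The model, the choice of continuation and the symmetry argument for the lattice sum are those of \cite{NCF}, and we include the short verifications. Taking scalar products of the acceleration with the label derivatives of the position is the classical Lagrangian form of hydrodynamics \cite[Art.~13]{LAMB}. The accompanying use of the product rule is the one behind Eshelby's energy-momentum tensor \cite{ESHELBY} and the stress-energy tensor of Baird and Eells \cite{BE}. Our contribution is to observe that, for isotropic systems, these elementary steps make up the entire proof.

Section~II introduces the particle system and checks that its continuation is valid. Section~III derives the Euler equations and completes the proof. Section~IV, on which the proof does not depend, discusses the convergence of the pressure series and the reach of the isotropy assumption.

\section{Method for particle systems}

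\subsection{System of particles}

Particles of unit mass are labelled by $i\in\Z^n$, $n\ge1$, and have positions $x_i\in\R^n$. They obey
\begin{equation} \label{newton}
\dot x_i = v_i, \qquad \dot v_i = \sum_{q\ne0} F(x_i-x_{i+q}),
\end{equation}
with the central force
$$
F(z)=\phi(\norm{z})\,z, \qquad \phi(s)=f(s)/s, \qquad f\in C^1(0,\infty).
$$
We write $\sum^R$ for the finite sum over $q\in\Z^n$ with $0<\norm{q}\le R$, where $R^2\in\N$. An infinite sum over $q$ means the pointwise limit of $\sum^R$ as $R\to\infty$. This includes absolutely convergent sums and agrees with the grouping by length used in \cite{NCF}. An equation containing such a sum is said to hold if the limit exists and satisfies it.

\subsection{Continuation}

Continuation replaces the index $i$ by a variable $M\in\R^n$, and each linear combination of shifted values by its truncated Taylor expansion. In a nonlinear expression this is done from the inside out, and inner terms may sit at half-integer positions. Discretization goes the other way. It replaces a derivative by the combination of values at $N$ stencil points which reproduces it on polynomials of degree less than $N$.

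\begin{definition}[\cite{NCF}]
A continuation is \textit{valid} if the original ODE can be recovered from it by such a discretization.
\end{definition}

Only two-point stencils are required here. With $\partial_k=\partial/\partial M_k$, put
$$
\Delta_q w(M)=w(M+\tfrac q2)-w(M-\tfrac q2), \qquad D_q=\sum_{k=1}^n q_k\partial_k .
$$
The first-order Taylor expansion of $\Delta_q$ is $D_q$. Conversely, the weights $a_\pm$ which discretize $D_q$ at the points $M\pm q/2$ satisfy $a_++a_-=0$ and $(a_+-a_-)/2=1$. Hence $a_\pm=\pm1$, and the discretization of $D_q$ is $\Delta_q$.

Since $F$ is odd,
$$
\big[\Delta_qF(\Delta_qx)\big](i)=-F(x_i-x_{i+q})-F(x_i-x_{i-q}),
$$
so the partial sums in \eqref{newton} equal $-\frac12\sum^R\Delta_qF(\Delta_qx)$. Replacing each $\Delta_q$ by $D_q$ gives the PDE
\begin{equation} \label{continued}
\dot x=v, \quad \dot v=\lim_{R\to\infty}A_R, \quad A_R=-\frac12\sum\nolimits^R D_qF(D_qx),
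\end{equation}
where a dot is the time derivative at fixed $M$. Discretizing each $D_q$ restores \eqref{newton} term by term. Thus \eqref{continued} is a valid continuation of \eqref{newton}.

\section{Derivation of the Euler Equations}

\subsection{Isotropy}

Let $x(M,t)$ be of class $C^2$ and injective in $M$, where $t$ ranges over an open interval and $M$ over $\R^n$ or any open subset of it. Put $v=\dot x$ and $g_k=\partial_kx$. The hypothesis of \cite{NCF} is that $\partial M/\partial x$ is a scalar multiple of a rotation. The same is then true of its inverse, whose columns are the $g_k$. We use only the following consequence.

\begin{assumption}[\textit{Isotropy}]
At each point the vectors $g_1,\dots,g_n$ are orthogonal and have a common length $l(M,t)>0$.
\end{assumption}

The density is $\rho=|\det(\partial M/\partial x)|=l^{-n}$. Since the $g_k$ form a basis, every $C^1$ function of $(M,t)$ is also a $C^1$ function of $(x,t)$. The symbols $\nabla$ and $\partial/\partial t$ refer to the latter variables, in which the velocity $v$ is denoted by $u$. The chain rule reads
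\begin{equation} \label{chain}
\partial_kw=(g_k\cdot\nabla)w, \qquad \dot w=\frac{\partial w}{\partial t}+(u\cdot\nabla)w .
\end{equation}

Let a prime stand for the dot or for any $\partial_j$. Differentiating $\rho=l^{-n}$ and $nl^2=\sum_k g_k\cdot g_k$, we get
\begin{equation} \label{key}
l^2\rho'=-\rho\,n\,l\,l'=-\rho\sum_k g_k\cdot g_k' .
\end{equation}
We use this identity twice.

\subsection{Equation for the density}

Take the prime to be the dot. By \eqref{chain}, $\dot g_k=\partial_kv=(\partial u/\partial x)\,g_k$. Computing the trace of $\partial u/\partial x$ in the orthonormal basis $g_k/l$ shows that $\sum_k g_k\cdot\dot g_k=l^2\,\nabla\cdot u$. Therefore \eqref{key} becomes
\begin{equation} \label{mass}
\dot\rho=-\rho\,\nabla\cdot u .
\end{equation}

\subsection{Equation for the velocity}

Fix $R$. The vector $D_qx=\sum_kq_kg_k$ has length $l\norm{q}$, so
$$
A_R=-\sum_{j,k}\partial_j(\mu_{jk}\,g_k), \qquad \mu_{jk}=\frac12\sum\nolimits^R\phi(l\norm{q})\,q_jq_k .
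$$
Changing the sign of $q_j$ shows that $\mu_{jk}=0$ for $j\ne k$. Permuting the coordinates of $q$ shows that all $\mu_{kk}$ are equal, hence equal to their mean $\mu$. Thus
$$
A_R=-\sum_k\partial_k(\mu g_k), \qquad \mu=\frac1{2n}\sum\nolimits^R\phi(l\norm{q})\norm{q}^2 .
$$

Define $P_R=\rho\mu l^2$. For every $j$,
$$
\begin{aligned}
\rho\,g_j\cdot A_R
&=-\rho\sum_k\partial_k(\mu\,g_k\cdot g_j)+\rho\mu\sum_kg_k\cdot\partial_jg_k\\
&=-\rho\,\partial_j(\mu l^2)-\mu l^2\,\partial_j\rho\\
&=-\partial_jP_R=-g_j\cdot\nabla P_R .
\end{aligned}
$$
The first line is the product rule together with $\partial_kg_j=\partial_jg_k$. The second uses Assumption~1 in the first sum and \eqref{key} in the second. The last equality is \eqref{chain}. Since the $g_j$ form a basis,
\begin{equation} \label{momentum}
A_R=-\nabla P_R/\rho .
\end{equation}

In particular, $A_R$ converges at a point exactly when $\nabla P_R$ does. Substituting \eqref{momentum} into \eqref{continued}, and expanding $\dot v$ there and $\dot\rho$ in \eqref{mass} by \eqref{chain}, we arrive at \cite[Theorem~3]{NCF} in the following form.

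\begin{theorem}
Let $n\ge1$ and $f\in C^1(0,\infty)$. The PDE \eqref{continued} is a valid continuation of the Newtonian system \eqref{newton}. A $C^2$ field $x(M,t)$ which is injective in $M$ and satisfies Assumption~1 solves \eqref{continued} if and only if its density and velocity solve the Euler equations
\begin{equation} \label{euler}
\left\{
\begin{aligned}
&\frac{\partial\rho}{\partial t}+\nabla\cdot(\rho u)=0,\\
&\frac{\partial u}{\partial t}+(u\cdot\nabla)u=-\frac{\nabla P}{\rho}.
\end{aligned}
\right.
\end{equation}
Here the pressure is the series
\begin{equation} \label{pressure}
P=\frac{l^{1-n}}{2n}\sum_{q\ne0}\norm{q}\,f(l\norm{q}), \qquad l=\rho^{-1/n},
\end{equation}
with partial sums $P_R$, and $\nabla P=\lim_R\nabla P_R$ is taken term by term.
\end{theorem}

\begin{remark}[Comparison with the original statement]
Let $\beta(r)$ be $r^2/(2n)$ times the number of $q\in\Z^n$ of length $r$. Then \eqref{pressure} is $\sum_r\beta(r)r^{-1}l^{1-n}f(lr)$, the pressure of \cite{NCF}. The differentiability of $f$ and $x$, the invertibility of $x$ and the termwise differentiation are all used in the derivation given there. Theorem~1 only makes them explicit.
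\end{remark}

\begin{remark}[Other interaction topologies]
The proof is unchanged if $q$ is restricted to any subset of $\Z^n\setminus\{0\}$ which is invariant under permutations and sign changes of the coordinates. For the $2n$ nearest neighbours, \eqref{pressure} gives $P=l^{1-n}f(l)$, the value stated in \cite[Remark~2]{NCF}.
\end{remark}

\section{Extensions}

\subsection{Convergence of the pressure}

Suppose that $|f|+s\,|df/ds|=O(s^{-n-1-\eps})$ as $s\to\infty$, for some $\eps>0$. Then the terms of \eqref{pressure} and their derivatives in $l$ are $O(\norm{q}^{-n-\eps})$, locally uniformly in $l>0$. Hence $P$ is of class $C^1$ and its termwise gradient is its ordinary gradient. For the passage from \eqref{continued} to \eqref{euler}, no rate of decay is needed.

\begin{corollary}
Let $x$ be a solution of \eqref{continued} as in Theorem~1. If at each time the series \eqref{pressure} converges pointwise to a $C^1$ function of position, then \eqref{euler} holds with the ordinary gradient of this function.
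\end{corollary}
\begin{proof}
Fix $t$. By \eqref{momentum}, the continuous fields $\nabla P_R$ converge pointwise to the continuous field $b=-\rho\dot v$. The relatively closed sets $\{\sup_R\norm{\nabla P_R}\le K\}$, $K\in\N$, cover the domain. By Baire's theorem, every ball in the domain contains a ball lying in one of them. On that ball, bounded convergence of the integrals of $\nabla P_R$ along segments shows that the ordinary gradient of $P$ is $b$. These two continuous fields agree on a dense set, hence everywhere.
\end{proof}

\begin{remark}
In \cite{NCF} the convergence of \eqref{pressure} is attributed to the condition $\int_\eps^\infty s^{n-1}f(s)\,ds<\infty$. This condition is not sufficient. The force $f(s)=s^{-n-1}$ satisfies it, but
$$
P_R=\frac{l^{-2n}}{2n}\sum\nolimits^R\norm{q}^{-n}\to\infty .
$$
By \eqref{momentum}, the series in \eqref{continued} then also diverges wherever $\nabla l\ne0$. Theorem~1 is unaffected, because it rests on an identity between partial sums.
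\end{remark}

\subsection{Isotropic motions}

For $n=1$, Assumption~1 only says that $\partial x/\partial M\ne0$. For $n\ge2$ it says that $x(\cdot,t)$ is conformal. This is a strong restriction, and we do not claim that the dynamics preserves it. Still, on open subsets of the index space there are isotropic solutions with nonconstant pressure in every dimension $n\ge2$.

For example, take nearest-neighbour interactions with $f\equiv c\ne0$, and let $x=a(t)\,SM/\norm{M}^2$ for $M\ne0$, where $a>0$ and $S$ is a fixed reflection. Assumption~1 holds with $l=a/\norm{M}^2=\norm{x}^2/a$, and $P=c\,l^{1-n}$. Therefore
$$
\dot v=\frac{\ddot a}{a}\,x, \qquad -\frac{\nabla P}{\rho}=c(n-1)\nabla l=\frac{2c(n-1)}{a}\,x ,
$$
and $x$ is a solution exactly when $\ddot a=2c(n-1)$.

\section{Conclusion}

We proved that under isotropy the continued Newtonian system is equivalent to the Euler equations, with the pressure series of \cite{NCF} differentiated term by term. The argument consists of the symmetry of the lattice and two uses of the identity \eqref{key}. It bypasses the anisotropic system which appears in \cite{NCF} as an intermediate step, and it says nothing about that system. Like the original theorem, it relates equations and does not estimate the distance between their solutions.

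\end{document}
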